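# The Exact Cost of Almost Sure Convergence in Contracting Time-varying Autoregressions with ARCH Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact almost sure size of the uniform error of the kernel density, mean and variance estimators in a time-varying nonlinear autoregression (tvNAR) with ARCH errors. The coefficients are bounded, smooth and contracting on average, the order is exactly $d$, and all sample sizes share one sequence of innovations. The density estimator is centred at its expectation. The other two are undersmoothed and require moment conditions. The normalized error tends to $\sqrt{d+1}$ in probability. It converges almost surely if and only if time acts on the model by a change of location and scale. Otherwise its limit points fill $[\sqrt{d+1},\sqrt{d+2}]$. No estimator avoids this loss: for Gaussian errors with unit variance and contracting means of integer smoothness $\beta$, the best almost sure constant is exactly $\big(\frac{d+2}{d+1}\big)^{\beta/(2\beta+d+1)}$ times the best constant in probability.

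**Key words.** Locally stationary processes, Law of the logarithm, Exact minimax constant, Derivative process, Triangular arrays.

**Subject Classifications:** 62G08, 62G07, 62M10, 60F15.

## 1 INTRODUCTION

A locally stationary process, in the sense initiated by Dahlhaus (1997), is a triangular array. When the sample size changes, every observation changes with it. Convergence in probability concerns one row of the array at a time, whereas almost sure (a.s.) convergence also depends on how the rows are related.

We study this difference in the tvNAR model of order $d\ge1$,

$$X_{i,n}=m(i/n,\mathbf X_{i-1,n})+U(i/n,\mathbf X_{i-1,n})\,\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mathbf X_{i-1,n}=(X_{i-1,n},\dots,X_{i-d,n})$ and the same i.i.d. sequence $(\epsilon_i)$ drives all rows.

Vogt (2012) proved local stationarity of (1.1) and obtained uniform rates in probability for the kernel estimator $m_n$ of $m$. Bourhattas and Laïb (2024) state the almost sure bound

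$$\sup|m_n-m|=O_{a.s.}\Big(a_n+\frac1{n^rh^{d+1}}+h^2\Big),\qquad a_n=\sqrt{\frac{\ln n}{nh^{d+1}}},\tag{1.2}$$

where $h$ is the bandwidth and $r\le 1$ measures the quality of the stationary approximation. They also give a bound with leading term $a_n$ for the variance, and consistency without a rate for the density. Related uniform bounds appear in Hansen (2008), Phandoidaen and Richter (2022) and, for fixed designs, Matsuoka and Torrent (2026). These results give orders of magnitude.

Exact constants are known for independent observations. The normalized uniform error of a kernel estimator converges almost surely (Stute (1982), Einmahl and Mason (2000), Giné and Guillou (2002)). The minimax constant for uniform loss was found by Korostelev (1993) and Donoho (1994), and for random designs by Bertin (2004). Strong laws for delayed sums and for fixed-design arrays are due to Lai (1974) and Hall (1991). To our knowledge, no exact almost sure constant is known for (1.1).

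We show that the term $a_n$ in (1.2) is exact, and that its constant is not the one suggested by the independent theory. Theorem 4.1 treats smooth contracting models of exact order $d$, under conditions on the bandwidth and the moments. The estimators smooth in $d+1$ variables, but almost surely their largest errors are those of a problem with $d+2$ variables. The only exceptions are stationary models modulated by a trend and a scale factor. Theorem 4.2 shows, for contracting Gaussian models with $U\equiv1$, that the same loss occurs in the minimax constant.

The extra variable is the sample size. Passing from row $n$ to row $n'$ moves $\mathbf X_{i,n}$ by about $i/n'-i/n$ times the derivative process of Dahlhaus and Subba Rao (2006) and Dahlhaus et al. (2019). We prove that, outside the exceptional case, there are dates at which this velocity has no atom given the position. The observations are then redistributed among the kernel windows as soon as $|n-n'|\gg nh$. Between $n$ and $2n$ there are thus about $1/h$ nearly independent opportunities for a large error.

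Our lower bounds use a truncated second moment for an average of likelihood ratios, a standard device in multiscale testing (see Dümbgen and Spokoiny (2001) for related arguments). Here the average also runs over sample sizes.

Section 2 gives the properties of the model, Section 3 the estimators, and Section 4 the main results. These are proved in Section 5. The two propositions of Section 2 are proved in the annexes.

## 2 LOCAL STATIONARITY AND PROPERTIES OF THE TVNAR MODEL

### 2.1 Assumptions and construction of the process

Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1=(1,\dots,1)$, $\partial_j=\partial/\partial x_j$ and $\mathcal F_i=\sigma(\epsilon_k:k\le i)$. The positive constants $c,C$ may change from line to line. Put

$$F_{u,e}(x)=\big(m(u,x)+U(u,x)e,\ x_1,\dots,x_{d-1}\big).$$

Let $\Lambda_{i,l}$ be the supremum, over all $u_k\in[0,1]$, of the Lipschitz constant of $F_{u_i,\epsilon_i}\circ\dots\circ F_{u_{i-l+1},\epsilon_{i-l+1}}$, with $\Lambda_{i,0}=1$.

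**(M)** $m$ and $U$ are bounded and Lipschitz on $[0,1]\times\mathbb R^d$, and $\inf U>0$.

**(E)** The $\epsilon_i$ have mean zero, variance one and a positive, bounded, Lipschitz density. Moreover $\mathbb E|\epsilon_0|^s<\infty$ for some $s>2$.

**(C)** $\mathbb E\ln\Lambda_{0,l}<0$ for some $l\ge1$.

**(D)** $m$ and $U$ are $\mathcal C^2$. For each $u\in(0,1)$, $(\partial_dm,\partial_dU)(u,x)\ne(0,0)$ for almost every $x$.

The $\Lambda_{i,l}$ are integrable and submultiplicative, so (C) gives $\rho\in(0,1]$ with

$$\mathbb E\Lambda_{i,l}^\rho\le Ce^{-cl}.\tag{2.1}$$

After $d$ steps every state has norm at most $C(1+\max|\epsilon_k|)$, the maximum being over those steps. Hence the diameter of the image of $\mathbb R^d$ under $l\ge d$ steps also satisfies (2.1).

For every sequence $\mathbf u=(u_k)$ in $[0,1]$, the backward iterates therefore converge to an $\mathcal F_i$-measurable limit $\mathbf X_i[\mathbf u]$. A constant sequence gives the stationary ergodic approximation $\mathbf X_i(u)$, whose density we denote by $f(u,\cdot)$. The sequence $u_k=\min(1,k_+/n)$ gives row $n$ of (1.1), with the usual convention $X_{i,n}=X_i(0)$ for $i\le0$.

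### 2.2 Properties of the model

**Proposition 2.1.** *Assume (M), (E), (C), and let $|u_{i-l}-u'_{i-l}|\le(1+l)\delta$ for all $l\ge0$. For $x,x'$ in a fixed compact set and $0<r\le1$:*

*(i) $\mathbb E|\mathbf X_i[\mathbf u]-\mathbf X_i[\mathbf u']|^\rho\le C\delta^\rho$;*

*(ii) $\mathbb E\big[|\mathbf X_i[\mathbf u]-\mathbf X_i[\mathbf u']|^\rho\,;\ |\mathbf X_i[\mathbf u]-x|\le r\big]\le Cr^d\delta^\rho$;*

*(iii) the density of $\mathbf X_i[\mathbf u]$ at $x$ lies in $[c,C]$, and differs from that of $\mathbf X_i[\mathbf u']$ at $x'$ by at most $C(\delta+|x-x'|)$.*

With $\delta=|i/n-u|+1/n$, part (i) is local stationarity as defined by Vogt (2012).

**Definition 2.2.** The model is *modulated* if there are $\mathcal C^2$ functions $\mu$ and $\sigma>0$ on $[0,1]$ such that

$$\frac{m(u,\mu(u)\mathbf 1+\sigma(u)y)-\mu(u)}{\sigma(u)}\quad\text{and}\quad\frac{U(u,\mu(u)\mathbf 1+\sigma(u)y)}{\sigma(u)}\tag{2.2}$$

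do not depend on $u$. A date $u$ is *rigid* if there are $a,b\in\mathbb R$ such that, at $(u,x)$ for every $x$,

$$\partial_um+\sum_j(a+bx_j)\partial_jm=a+bm,\qquad \partial_uU+\sum_j(a+bx_j)\partial_jU=bU.\tag{2.3}$$

In a modulated model, $X_i(u)=\mu(u)+\sigma(u)Y_i$ for a single stationary process $(Y_i)$.

**Proposition 2.3.** *Assume (M), (E), (C), and that $m,U$ are $\mathcal C^2$.*

*(i) The model is modulated if and only if every $u\in(0,1)$ is rigid.*

*(ii) Let $u_0\in(0,1)$ be non-rigid, with $(\partial_dm,\partial_dU)(u_0,\cdot)\neq(0,0)$ almost everywhere. Then, for almost every $x_0$,*

$$\sup_{x'}\mathbb P\big(|\mathbf X_{i,n}-x|\le r,\ |\mathbf X_{i,n'}-x'|\le r\big)=o(r^d)\tag{2.4}$$

*along any sequences such that $n,n'\to\infty$, $i/n\to u_0$, $i/n'\to u_0$, $x\to x_0$ and $r=o(|i/n-i/n'|)$.*

## 3 KERNEL ESTIMATION OF THE DENSITY, MEAN AND VARIANCE

Write $z=(u,x)$, $Z_{i,n}=(i/n,\mathbf X_{i-1,n})$ and $K_i(z)=K((z-Z_{i,n})/h)$. With sums over $d<i\le n$, define

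$$f_n(z)=\frac{\sum K_i(z)}{(n-d)h^{d+1}},\qquad m_n(z)=\frac{\sum K_i(z)X_{i,n}}{\sum K_i(z)},\qquad U_n^2(z)=\frac{\sum K_i(z)[X_{i,n}-m_n(Z_{i,n})]^2}{\sum K_i(z)}.$$

For a product kernel these are the estimators of Bourhattas and Laïb (2024), except that we use the same time weights in all three.

### 3.1 Notations and assumptions

Let $S\subset\mathbb R^d$ be a compact cube with non-empty interior, $I_h=[2h,1-2h]$ and $\tau^2=\operatorname{Var}(\epsilon_0^2)$.

**(K)** $K$ is Lipschitz on $\mathbb R^{d+1}$ and supported in $[-1,1]^{d+1}$, with $\int K=1$ and $\int zK(z)\,dz=0$.

**(H)** $h=h_n=c_0n^{-\alpha}(\ln n)^{b_0}$, with $c_0>0$, $b_0\in\mathbb R$ and $0<\alpha<1/(d+1)$.

**Comments on the hypotheses.** The second part of (D) says that the order is exactly $d$. Condition (C) holds with $l=d$ if $U$ does not depend on $x$ and $m$ has Lipschitz constant below one in $x$.

It also holds in the setting of Vogt (2012), where the $x$-derivatives of $m$ and $U$ are bounded by a sufficiently small $\delta$ outside a compact set. Indeed, a large $|\epsilon_{-d}|$ keeps $d$ successive states outside that set, whatever the starting point. On this event, whose probability is positive, $\Lambda_{0,d+1}\le C\delta\prod_{k=-d}^0(1+|\epsilon_k|)$. Bourhattas and Laïb ask only for $\delta<1$, and we do not claim that this implies (C).

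## 4 MAIN RESULTS

### 4.1 Exact uniform error of the kernel estimators

**Theorem 4.1.** *Assume (M), (E), (C), (D), (K), (H), and consider one of the following cases:*

*(a) $R_n=(f_n-\mathbb Ef_n)/\sqrt f$;*

*(b) $R_n=\sqrt f\,(m_n-m)/U$, with $\frac1{d+5}<\alpha<\frac{1-2/s}{d+1}$;*

*(c) $R_n=\sqrt f\,(U_n^2-U^2)/(\tau U^2)$, with $\frac1{d+5}<\alpha<\frac{1-4/s}{d+1}$.*

*Then*

$$\Gamma_n:=\frac1{\|K\|_2}\sqrt{\frac{nh^{d+1}}{2\ln(1/h)}}\ \sup_{I_h\times S}|R_n|\ \longrightarrow\ \sqrt{d+1}\quad\text{in probability.}$$

*If the model is modulated, the convergence is almost sure. If it is not, the set of limit points of $(\Gamma_n)$ is almost surely $[\sqrt{d+1},\sqrt{d+2}]$.*

### 4.2 The best constant over all estimators

In this subsection $U\equiv1$ and $\epsilon_i\sim\mathcal N(0,1)$. Fix an integer $\beta\ge1$, $0<L_0<1$ and $L>0$, with $L\le L_0$ if $\beta=1$. Let $\mathcal M$ be the class of functions $m$ on $\mathbb R^{d+1}$ with

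$$\|m\|_\infty\le1,\qquad\|Dm\|_\infty\le L_0,\qquad\|D^\beta m\|_\infty\le L.$$

Derivatives are weak derivatives, normed as multilinear forms for $|\cdot|$. Conditions (M), (E), (C) hold uniformly over $\mathcal M$.

Let $I\subset(0,1)$ be a non-degenerate compact interval and $\|g\|=\sup_{I\times S}|g|$. Write $f_m$ for the density $f$ under $m$, and put

$$f_*=\inf_{m\in\mathcal M}\min_{I\times S}f_m>0,\qquad A=\inf\{\|\psi\|_2:\psi\in\mathcal C_c^\infty(\mathbb R^{d+1}),\ \psi(0)=1,\ \|D^\beta\psi\|_\infty\le1\}>0,$$

$$r_n=\Big(\frac{\ln n}n\Big)^{\frac\beta{2\beta+d+1}},\qquad C^*(\kappa)=L\Big(\frac{2\kappa}{(2\beta+d+1)f_*L^2A^2}\Big)^{\frac\beta{2\beta+d+1}}.$$

The constant $A$ comes from optimal recovery, as in Donoho (1994). For $\beta=1$ the extremal shape is $(1-|z|)_+$, and $A^2=2^{d+2}/((d+2)(d+3))$. An estimator $\hat m_n$ is any measurable function of $X_{1,n},\dots,X_{n,n}$.

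**Theorem 4.2.** *In this setting, let $B>0$.*

*(i) If $B>C^*(d+2)$, some sequence of estimators satisfies $\limsup r_n^{-1}\|\hat m_n-m\|\le B$ a.s. for every $m\in\mathcal M$.*

*(ii) If $B<C^*(d+2)$, then for every sequence of estimators there is a fixed $m\in\mathcal M$ such that $\limsup r_n^{-1}\|\hat m_n-m\|\ge B$ a.s.*

*(iii) Estimators with $\mathbb P(\|\hat m_n-m\|>Br_n)\to0$ for every $m\in\mathcal M$ exist if $B>C^*(d+1)$, and do not exist if $B<C^*(d+1)$.*

### Remarks and discussion

1. Take $U\equiv1$ and $m(u,x)=a(u)\tanh x_d$, with $a\in\mathcal C^2$ and $0<a<1$. A date is rigid exactly when $a'(u)=0$. Thus $\limsup\Gamma_n$ equals $\sqrt{d+1}$ for constant $a$, and $\sqrt{d+2}$ for every other $a$, however little it varies.

2. The ranges in (b) and (c) are non-empty when $s>(d+5)/2$ and $s>d+5$ respectively. The lower bound on $\alpha$ only removes the bias. Without it, the proof of (b) gives $\sup|m_n-m|=O_{a.s.}(a_n+h^2)$, so the middle term of (1.2) is absent under our assumptions. The proof of (a) gives the density rate $\sup|f_n-f|=O_{a.s.}(a_n+h)$.

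3. For $\beta=2$ the best rate over $\mathcal M$ is $(\ln n/n)^{2/(d+5)}$. The rate $(\ln n/n)^{2/(d+4)}$ mentioned in the discussion of Bourhattas and Laïb (2024) cannot be attained over this class.

4. The almost sure statements concern the joint law of the rows specified by (1.1). Other couplings of the rows are not covered.

## 5 PROOFS

### 5.1 Preliminary results

We assume (M), (E), (C), (H), and treat together the rows $N\le n\le2N$. Put

$$h=h_N,\qquad \nu=Nh^{d+1},\qquad H=\ln(1/h),\qquad\ell=\lceil\ln^2N\rceil.$$

An event has *overwhelming probability* if its complement has probability $O(N^{-k})$ for every $k$.

**Lemma 5.1.** *Let $\zeta_i=g_i(\mathbf X_{i-1,n},\mathbf X_{i-1,n'})$ for $i$ in an interval of length $O(Nh)$. Suppose that the $g_i$ are uniformly bounded, are $O(1/h)$-Lipschitz, and vanish unless their first argument is within $O(h)$ of a given point. With overwhelming probability,*

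$$\Big|\sum(\zeta_i-\mathbb E\zeta_i)\Big|\le\sqrt\nu\ln^4N,\qquad\Big|\sum\big(\mathbb E[\zeta_i|\mathcal F_{i-2}]-\mathbb E\zeta_i\big)\Big|\le\sqrt{h\nu}\ln^4N.$$

*The same non-random probability bounds hold given $\mathcal F_{i_0}$ if the interval starts after $i_0+\ell$.*

*Proof.* The diameter bound following (2.1) gives

$$|\mathbb E[\zeta_i|\mathcal F_{i-\ell}]-\mathbb E\zeta_i|\le Ch^{-\rho}e^{-c\ell}\le N^{-2}.$$

The $d$-step transition density is bounded, so $\mathbb E[|\zeta_i|\,|\mathcal F_{i-\ell}]\le Ch^d$. The density of $X_{i-1,n}$ given $\mathcal F_{i-2}$ is bounded, so $|\mathbb E[\zeta_i|\mathcal F_{i-2}]|\le Ch$.

Centre each summand by its conditional expectation given $\mathcal F_{i-\ell}$, and split the sum according to $i$ modulo $\ell$. We obtain $\ell$ martingales with increments at most $Cb$ and predictable variation at most $Cb\nu$. Here $b=1$ for the first sum and $b=h$ for the second. By the inequality of Freedman (1975), each exceeds $y$ in absolute value with probability at most $2\exp(-cy^2/(b\nu+by))$. Take $y=\sqrt{b\nu}\ln N$. ∎

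The sums below are $N^C$-Lipschitz in $z$. A grid of polynomial size therefore makes Lemma 5.1 uniform in all the indices.

Let $\mathcal T_N$ be the set of $t=(n,z)$ with $N\le n\le2N$ and $z\in[h_n,1-h_n]\times S$. In this subsection $K$ may be any non-zero Lipschitz function supported in $[-1,1]^{d+1}$. For $q\in\{0,1,2\}$ put

$$\omega_i(t)=\frac{K((z-Z_{i,n})/h_n)}{\|K\|_2\sqrt{nh_n^{d+1}f(z)}}\Big(\frac{U(Z_{i,n})}{U(z)}\Big)^q,$$

$$\Sigma(t,t')=\sum_i\mathbb E\,\omega_i(t)\omega_i(t'),\qquad\varrho(t,t')^2=\sum_i\mathbb E(\omega_i(t)-\omega_i(t'))^2.$$

Proposition 2.1(iii) gives $\Sigma(t,t)\to1$ uniformly. We consider two types of martingale sums:

$$M(t)=\sum_i\omega_i(t)\xi_i\qquad\text{or}\qquad M(t)=\sum_i\big(\omega_i(t)-\mathbb E[\omega_i(t)|\mathcal F_{i-2}]\big).\tag{5.1}$$

In the first, $\xi_i=\xi(\epsilon_i)$ has mean zero, variance one and a moment of order $p>2$, with $\alpha(d+1)<1-2/p$.

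We replace $\xi_i$ by $\xi_i\mathbb I\{|\xi_i|\le N^{1/p}\}$, recentred. The probability that some $|\xi_i|$, $1\le i\le2N$, exceeds $N^{1/p}$ tends to zero and is summable over dyadic $N$. The recentring changes $M(t)$ by at most

$$CN^{1/p-1}\Big(2N\sum_i\omega_i(t)^2\Big)^{1/2},$$

which is uniformly $o(1)$ by Lemma 5.1. The replacement thus affects none of the limits to be proved. Both types of sums now have increments $O(N^{-c})$.

By Lemma 5.1, on an event $\Omega$ of overwhelming probability the predictable covariations satisfy

$$\langle M(t),M(t')\rangle=\Sigma(t,t')+o(1)\quad\text{uniformly on }\mathcal T_N^2.\tag{5.2}$$

For the second type, the products of conditional means contribute at most $Ch\nu^{-1/2}\sum_i\mathbb E[|\omega_i(t')|\,|\mathcal F_{i-2}]=O(h)$.

For a martingale $Y=\sum Y_i$, let $\mathcal E(Y)=\prod e^{Y_i}/\mathbb E[e^{Y_i}|\mathcal F_{i-1}]$. This variable has mean one. If the increments are uniformly $o(1)$, or conditionally Gaussian, then

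$$\mathcal E(Y)=\exp\big(Y-(\tfrac12+o(1))\langle Y\rangle\big).\tag{5.3}$$

**Proposition 5.2.** *Fix $\gamma,\eta\in(0,1)$.*

*(i) With probability $1-O(N^{-2})$, $|M(t)-M(t')|\le C\gamma\sqrt H$ whenever $\varrho(t,t')\le\gamma$. The constant $C$ does not depend on $\gamma$.*

*(ii) If $|n-n'|\le\gamma Nh$ and $|z-z'|\le\gamma h$, then $\varrho(t,t')^2\le C\gamma^\rho+o(1)$.*

*(iii) $\mathbb P(\sup_{\mathcal T}|M|>(1+\eta)\sqrt{2\kappa H})=O(N^{-c})$ in each of these cases:*

- *$\mathcal T$ consists of the indices of one row, and $\kappa=d+1$;*
- *$\mathcal T=\mathcal T_N$ and $\kappa=d+2$;*
- *$\mathcal T=\mathcal T_N$, the model is modulated, and $\kappa=d+1$.*

*Proof.* (i) For fixed $k>0$ and $\varrho(t,t')\le2\gamma$, Markov's inequality with (5.2) and (5.3) gives

$$\mathbb P\big(|M(t)|>\sqrt{2kH},\ \Omega\big)+\mathbb P\big(|M(t)-M(t')|>2\gamma\sqrt{2kH},\ \Omega\big)\le h^{k+o(1)}.\tag{5.4}$$

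Take $k$ large and sum over the pairs of points of a fine grid of polynomial size.

(ii) Both weights vanish except for $O(Nh)$ values of $i$. They also vanish unless one of the two states is within $Ch$ of $x$. Moreover

$$\sqrt\nu\,|\omega_i(t)-\omega_i(t')|\le C\big(\gamma+h+\min(1,|\mathbf X_{i-1,n}-\mathbf X_{i-1,n'}|/h)\big).$$

Apply Proposition 2.1(ii) with $\delta=C\gamma h$.

(iii) By (i) and (5.4), it suffices to cover $\mathcal T$ by $O(h^{-\kappa})$ sets of arbitrarily small fixed $\varrho$-diameter. In the first two cases, (ii) provides the covering.

In the modulated case, replace $\mathbf X_{i-1,n}$ in the weights by

$$\mathbf X_{i-1}(i/n)=\mu(i/n)\mathbf 1+\sigma(i/n)\mathbf Y_{i-1}.$$

By Proposition 2.1(ii) with $\delta=1/n$, this changes $\varrho$ by $o(1)$. Put

$$y=\frac{x-\mu(u)\mathbf 1}{\sigma(u)},\qquad v=\frac{nu-i}{nh_n},\qquad w=\frac{y-\mathbf Y_{i-1}}{h_n}.$$

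The weight vanishes unless $v$ and $w$ are bounded, and then the argument of $K$ is

$$\big(v,\ (\mu'(u)\mathbf 1+\sigma'(u)y)v+\sigma(u)w\big)+O(h).$$

Partition the triples $(n,nu,y)$ into boxes with sides $\gamma N$, $\gamma Nh$ and $\gamma h$. There are $O(\gamma^{-d-2}h^{-d-1})$ boxes. Within one box, $u$, $x$, $v$, $w$ and $h_n/h$ vary by $O(\gamma)$ on the support of the weights. Its $\varrho$-diameter is therefore at most $C\gamma+o(1)$. ∎

The next lemma yields all the lower bounds.

**Lemma 5.3.** *Let $M(t)$, $t\in T$, be martingales whose increments are all $O(N^{-c})$, or all predictable multiples of Gaussian $\epsilon_i$. Suppose that:*

- *$|T|=h^{-\kappa+o(1)}$;*
- *the increments of each $M(t)$ vanish outside a deterministic window of dates after $i_0$, and each window meets at most $h^{1/2}|T|$ others;*
- *$\langle M(t),M(t')\rangle=\mathbb I\{t=t'\}+o(1)$ uniformly, on an event $\Omega$ of overwhelming probability given $\mathcal F_{i_0}$.*

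*Let $\lambda^2\sim2\kappa'H$, where $\lambda,\kappa',\eta>0$ and $(1+2\eta)\kappa'<\kappa$. There is $c_1=c_1(\kappa,\kappa',\eta)>0$ such that, for large $N$ and conditionally on $\mathcal F_{i_0}$,*

$$\mathbb P\Big(\max_TM<(1-\eta)\lambda\Big)\le h^{c_1},\qquad\mathbb E\Big|\frac1{|T|}\sum_{t\in T}\mathcal E(\lambda M(t))-1\Big|\le h^{c_1}.$$

*Proof.* All expectations are conditional on $\mathcal F_{i_0}$. Stop each martingale just before its predictable variation exceeds 2. This changes nothing on $\Omega$. For the stopped martingales put

$$\mathcal E_t=\mathcal E(\lambda M(t)),\qquad W_t=\mathcal E_t\,\mathbb I\{\Omega,\ |M(t)-\lambda|\le\eta\lambda\},\qquad\bar W=|T|^{-1}\sum_t W_t.$$

By (5.3), $\mathcal E_t^2\le N^C\mathcal E(2\lambda M(t))$. The Cauchy–Schwarz inequality then shows that $\mathbb E[\mathcal E_t;\Omega^c]=O(N^{-k})$ for all $k$. On $\Omega\cap\{\pm(M(t)-\lambda)>\eta\lambda\}$, (5.3) gives

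$$\mathcal E_t\le h^{\eta^2\kappa'+o(1)}\,\mathcal E((1\pm\eta)\lambda M(t)).$$

Hence $\mathbb E\bar W\ge1-h^{\eta^2\kappa'+o(1)}$.

For the second moment there are three cases.

- If the windows of $t$ and $t'$ are disjoint, then $\mathcal E_t\mathcal E_{t'}=\mathcal E(\lambda M(t)+\lambda M(t'))$ exactly, so $\mathbb EW_tW_{t'}\le1$.
- For other pairs $t\ne t'$, this identity holds on $\Omega$ up to a factor $h^{o(1)}$, so $\mathbb EW_tW_{t'}\le h^{o(1)}$.
- For $t=t'$, we have $W_t\le h^{-(1+2\eta)\kappa'+o(1)}$ and $\mathbb EW_t\le1$.

Therefore

$$\mathbb E\bar W^2\le1+h^{1/2+o(1)}+h^{\kappa-(1+2\eta)\kappa'+o(1)},$$

and $\mathbb E(\bar W-1)^2\le h^{3c_1}$ for some $c_1>0$.

If $\max M<(1-\eta)\lambda$, then $\bar W=0$, which gives the first bound. The average of the unstopped exponentials has mean one and dominates $\bar W$. Its $L^1$ distance from 1 is thus at most $2\mathbb E|\bar W-1|$, which gives the second. ∎

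We will use the set of rows

$$\mathcal R_N=\{N+k\lceil Nh\ln N\rceil:k\ge0\}\cap[N,N+N/\ln N].$$

It has $h^{-1+o(1)}$ elements. Distinct $n,n'\in\mathcal R_N$ satisfy $|i/n-i/n'|\ge ch\ln N$ when $i$ is of order $N$.

### 5.2 Proof of Theorem 4.1

We first prove the assertions for

$$\Gamma'_n=\sup_{z\in I_{h_n}\times S}\frac{|M(n,z)|}{\sqrt{2\ln(1/h_n)}},$$

with $M$ of either type in (5.1). We then show that $\Gamma_n-\Gamma_n'\to0$ a.s. for a suitable $M$.

• **Upper bounds.** Apply Proposition 5.2(iii) and the Borel–Cantelli lemma along dyadic $N$. We get $\limsup\Gamma_n'\le\sqrt{d+2}$ a.s. in general, and $\limsup\Gamma'_n\le\sqrt{d+1}$ a.s. in the modulated case. The bound for one row gives $\Gamma_n'\le\sqrt{d+1}+o_P(1)$. Applied to $n=2^k$, it also gives $\liminf\Gamma'_n\le\sqrt{d+1}$ a.s.

• **Lower bound for every row.** Fix $k$ disjoint closed intervals $J_1,\dots,J_k\subset(0,1)$, in increasing order. In row $n$, take a grid of mesh $3h_n$ in each $J_l\times S$. The kernels have disjoint supports, so $\Sigma(t,t')=0$ for $t\ne t'$.

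Lemma 5.3 applies to each grid with $\kappa=d+1$, conditionally on the past up to a date in the preceding gap. The probability that all $k$ maxima are below $(1-\eta)\lambda$ is at most $h^{kc_1}$. For large $k$ this is summable over $n$. Letting $\kappa'\uparrow d+1$ and $\eta\downarrow0$ gives $\liminf\Gamma_n'\ge\sqrt{d+1}$ a.s.

• **Lower bound across rows.** Suppose that the model is not modulated. By Proposition 2.3, (2.4) holds at some interior point $z_0=(u_0,x_0)$ of $[0,1]\times S$. Let $T$ be the product of $\mathcal R_N$ and a grid of mesh $3h$ in $\{|z-z_0|\le1/\ln N\}$. Then $|T|=h^{-(d+2)+o(1)}$, and each time window meets a fraction at most $h^{1+o(1)}$ of the others.

Distinct points in one row have $\Sigma(t,t')=0$. For distinct rows, (2.4) with $r=2h$ gives, uniformly,

$$|\Sigma(t,t')|\le C\nu^{-1}\cdot Nh\cdot o(h^d)=o(1).$$

Lemma 5.3 with $\kappa=d+2$, applied along dyadic $N$, yields $\limsup\Gamma_n'\ge\sqrt{d+2}$ a.s.

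By Proposition 5.2(i) and (ii), $\Gamma'_{n+1}-\Gamma'_n\to0$ a.s. The limit points therefore form an interval. This proves all the assertions for $\Gamma'_n$.

In the remaining steps $h=h_n$ and $\nu=nh^{d+1}$. All bounds hold almost surely and uniformly in $z$.

• **The density.** Take the second type in (5.1), with $q=0$. By Lemma 5.1, replacing $\mathbb E[\omega_i|\mathcal F_{i-2}]$ by $\mathbb E\omega_i$ changes $M$ by $O(\sqrt h\ln^4n)$. This proves (a). Proposition 2.1(iii) gives $\mathbb Ef_n=f+O(h+1/(nh))$, so that $f_n=f+O(a_n+h)$.

• **The mean.** Let $g=m$ or $g=U^2$. Taylor's formula, (K) and Proposition 2.1(iii) show that $\sum K_i(z)(g(Z_{i,n})-g(z))$ has expectation $O(\nu h^2+\nu/n)$. By Lemma 5.1, its fluctuation is $O(h\sqrt\nu\ln^4n)$. Thus

$$\nu^{-1}\sum K_i(z)\big(g(Z_{i,n})-g(z)\big)=O(h^2)+o(a_n).\tag{5.5}$$

Since $\alpha>1/(d+5)$, we have $h^2=o(a_n)$. With $q=1$ and $\xi_i=\epsilon_i$ it follows that

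$$\Delta(z):=m_n(z)-m(z)=\frac{\|K\|_2U(z)}{\sqrt{\nu f(z)}}M(n,z)+o(a_n).\tag{5.6}$$

This proves (b). Note that (5.6) holds on $[h,1-h]\times S'$ for any compact cube $S'$. It therefore holds at every $Z_{i,n}$ that enters $U_n^2(z)$ for $z\in I_h\times S$.

• **The variance.** Write $U_i=U(Z_{i,n})$ and $\Delta_i=\Delta(Z_{i,n})$. Then

$$U_n^2(z)-U^2(z)=\frac{\sum K_i(z)\big[U_i^2(\epsilon_i^2-1)+(U_i^2-U^2(z))+\Delta_i^2-2U_i\epsilon_i\Delta_i\big]}{\sum K_i(z)}.$$

The first term gives $M$ with $q=2$, $\xi_i=(\epsilon_i^2-1)/\tau$ and $p=s/2$. The second is $o(a_n)$ by (5.5), and the third is $O(a_n^2)$.

The fourth term is not a martingale, because $\Delta_i$ depends on the whole row. Fix $\gamma>0$ and write $K$ as a finite sum of Lipschitz kernels $K^{(k)}$ whose supports have diameter at most $\gamma$. By (5.6) and Proposition 5.2(i) and (ii), $\Delta$ oscillates by at most $(C\gamma^{\rho/2}+o(1))a_n$ on each rescaled support. Hence

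$$\Big|\sum K_iU_i\epsilon_i\Delta_i\Big|\le Ca_n\sum_k\Big|\sum_iK_i^{(k)}U_i\epsilon_i\Big|+(C\gamma^{\rho/2}+o(1))\,a_n\sum|K_i||\epsilon_i|.$$

Each inner sum in the first term is $O(\nu a_n)$ by Proposition 5.2(iii). The last sum is $O(\nu)$, by Lemma 5.1 and by Proposition 5.2(iii) applied to $|K|$ and the standardized $|\epsilon_i|$. Letting $\gamma\downarrow0$ shows that the fourth term is $o(a_n)$. This proves (c). ∎

### 5.3 Proof of Theorem 4.2

Let $\kappa=d+2$ for the almost sure assertions, and $\kappa=d+1$ for those in probability. Below, $\eta>0$ is small in terms of $B/C^*(\kappa)$.

• **Upper bounds: test kernels.** There is a cube $Q=[-R,R]^{d+1}$ such that

$$g(0)\ge1,\quad\|D^\beta g\|_{L^\infty(Q)}\le1\quad\Longrightarrow\quad\|g\|_{L^2(Q)}\ge(1-\eta)A.\tag{5.7}$$

Suppose not, and take a counterexample $g$ for a large integer $R$. Some shell $\{k\le|z|\le k+1\}$, $1\le k<R$, carries $L^2$ norm at most $A/\sqrt{R-1}$. By interpolation on unit cubes, all derivatives of $g$ of order less than $\beta$ are uniformly $o(1)$ on this shell as $R\to\infty$. Cutting $g$ off across the shell thus raises $\|D^\beta g\|_\infty$ by only $o(1)$. Mollifying and renormalizing then contradicts the definition of $A$.

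For $g$ as in (5.7), the functions $g/\|g\|_{L^2(Q)}$ are uniformly bounded and uniformly Lipschitz, hence precompact in $\mathcal C(Q)$. So there is a finite set $\mathcal K$ of Lipschitz kernels supported in $Q$, with $\|K\|_2=1$, such that each such $g$ satisfies

$$\int Kg\ge(1-\eta)\|g\|_{L^2(Q)}\quad\text{for some }K\in\mathcal K.$$

• **Upper bounds: the estimator.** Let $B>C^*(\kappa)$, define $h$ by $Lh^\beta=Br_n$, and put $\nu=nh^{d+1}$. Call $\varphi\in\mathcal M$ *admissible* if, for all $K\in\mathcal K$ and $z\in I\times S$,

$$\Big|\sum_iK\Big(\frac{Z_{i,n}-z}h\Big)\big(X_{i,n}-\varphi(Z_{i,n})\big)\Big|<(1+\eta)\Big(2\kappa\ln(1/h)\sum_iK^2\Big(\frac{Z_{i,n}-z}h\Big)\Big)^{1/2}.$$

Let $\hat m_n(z)$ be the midpoint of the supremum and infimum of the admissible values $\varphi(z)$, or zero if there are none. The inequalities are strict, so a countable dense subclass of $\mathcal M$ gives the same midpoint. Thus $\hat m_n$ is measurable.

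By Lemma 5.1 and Proposition 5.2(iii), used with bandwidth $Rh$, the true $m$ is admissible. This holds a.s. for large $n$ if $\kappa=d+2$, and with probability tending to one if $\kappa=d+1$.

Suppose that two admissible functions satisfy $\varphi_1(z)-\varphi_2(z)\ge2Lh^\beta$ at some $z\in I\times S$. Then (5.7) applies to $g=(\varphi_1-\varphi_2)(z+h\,\cdot)/(2Lh^\beta)$. Lemma 5.1 and precompactness give, a.s. and uniformly in $g$ and $z$,

$$\sum_i(Kg)\Big(\frac{Z_{i,n}-z}h\Big)=\nu f_m(z)\Big(\int Kg+o(\|g\|_{L^2(Q)})\Big).$$

Subtracting the two admissibility conditions for the appropriate $K$, we obtain

$$(1-\eta)^2ALh^\beta\sqrt{\nu f_*}\le(1+\eta+o(1))\sqrt{2\kappa\ln(1/h)}.$$

As $\ln(1/h)\sim\ln n/(2\beta+d+1)$, this contradicts $B>C^*(\kappa)$ when $\eta$ is small. For large $n$, therefore, $\|\hat m_n-m\|\le Lh^\beta=Br_n$ whenever $m$ is admissible. This proves (i) and the first half of (iii).

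• **Lower bounds: a base model.** We construct a smooth $m_0$, satisfying the constraints of $\mathcal M$ strictly, and an interior point $z_0=(u_0,x_0)$ of $I\times S$ such that

$$f_{m_0}(z_0)<(1+\eta)f_*,\qquad\|D^\beta m_0\|\le\eta L\text{ near }z_0,\qquad\text{(2.4) holds at }z_0.\tag{5.8}$$

Changing $m$ by at most $\delta$ changes all paths by at most $\delta/(1-L_0)$. By the formula for the density in Annex A, $f_m$ is therefore continuous in $m$ for the uniform norm. Start from $m\in\mathcal M$ and an interior point $z_1=(u_0,\bar x)$ with $f_m(z_1)<(1+\eta)f_*$. We make four arbitrarily small changes.

1. Multiply by a constant below one and mollify. The function is now smooth and the constraints are strict.

2. Let $P$ be the Taylor term of degree $\beta$ at $z_1$. Let $\chi$ be smooth with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Subtract $P(z)\chi(\ln\|z-z_1\|_2/\ln\delta)$. In the ball of radius $\delta$, the derivative of order $\beta$ becomes $(1-\chi)D^\beta m(z_1)+o(1)$ as $\delta\to0$, and it vanishes at $z_1$. The lower derivatives change by $o(1)$. The constraints thus remain strict.

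3. Convolve with a narrow Gaussian density, which makes the function real analytic. Add a small multiple of $\sin x_d$ so that $\partial_dm(u_0,\cdot)\not\equiv0$. This derivative is then non-zero almost everywhere.

4. Add $\delta'\sin(u-u_0)\sin x_1$. Since $U\equiv1$, the date $u_0$ is rigid exactly when $\partial_um/(1-\sum_j\partial_jm)$ is constant in $x$. This happens for at most one value of $\delta'$, which we avoid.

Proposition 2.3(ii) now provides $x_0$ near $\bar x$ for which (5.8) holds.

• **Lower bounds: a prior.** Let $B<C^*(\kappa)$. Choose $\psi$ as in the definition of $A$, with $\|\psi\|_2\le(1+\eta)A$. For $k\ge k_0$, let $N=N_k=2^{2^k}$ and define $h$ by $(1-\eta)Lh^\beta=(1+\eta)Br_N$. In the box

$$Q_k=\{2^{-k-1}<u-u_0<2^{-k},\ |x-x_0|<2^{-k}\},$$

place $h^{-(d+1)+o(1)}$ disjointly supported bumps on a regular grid:

$$g_j(z)=(1-\eta)Lh^\beta\psi((z-z_j)/h).$$

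They form generation $k$. Put $m_\theta=m_0+\sum\theta_jg_j$, summing over all generations, with independent uniform signs $\theta_j$ that are independent of $(\epsilon_i)$. For large $k_0$, (5.8) ensures that $m_\theta\in\mathcal M$.

Let $T$ consist of the pairs $t=(n,j)$ with $j$ in generation $k$. We take $n\in\mathcal R_N$ if $\kappa=d+2$, and $n=N$ if $\kappa=d+1$. Under $m_\theta$ define

$$\lambda^2=Nf_{m_0}(z_0)\|g_j\|_2^2,\qquad M(t)=-\frac{\theta_j}\lambda\sum_ig_j(Z_{i,n})\epsilon_i.$$

Then $\lambda^2\sim2\kappa'H$, where $\kappa'\to\kappa(B/C^*(\kappa))^{(2\beta+d+1)/\beta}<\kappa$ as $\eta\to0$.

We check the hypotheses of Lemma 5.3, for any fixed $i_0$ and uniformly in $\theta$. The conditions on $|T|$ and on the windows hold as in Section 5.2. By Lemma 5.1, it remains to compute the expected covariations.

- On the diagonal they tend to one, by Proposition 2.1(iii) and because $m_\theta(u_0,\cdot)=m_0(u_0,\cdot)$.
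- For distinct bumps in one row they vanish.
- For distinct rows they tend to zero. Indeed, only generations $k,k+1,\dots$ act before the date $u_0+2^{-k}$. Up to that date, each row is within $O(h^\beta)=O(h)$ of the same row under $m_0$. So (2.4) for $m_0$ applies, with $r=Ch$.

Writing $\mathcal E_t=\mathcal E(\lambda M(t))$, we conclude that

$$\mathbb E\Big[\Big|\frac1{|T|}\sum_t\mathcal E_t-1\Big|\ \Big|\ \mathcal F_{i_0},\theta\Big]\longrightarrow0\quad\text{uniformly as }k\to\infty.\tag{5.9}$$

• **Lower bounds: conclusion.** Given estimators $\hat m_n$, let $\hat\theta_t\in\{\pm1\}$ be the sign of $\hat m_n(z_j)-m_0(z_j)$. Let $E_k$ be the event that $\hat\theta_t\ne\theta_j$ for some $t=(n,j)\in T$. For that row,

$$\|\hat m_n-m_\theta\|\ge g_j(z_j)>Br_n.$$

Let $\mathcal G_l$ be generated by $\mathcal F_l$ and the signs of generations up to $l$. Fix $l$ and take $k$ large. Given $\mathcal F_l$, the variable $\mathcal E_t$ is the likelihood ratio of row $n$ under $m_\theta-\theta_jg_j$ with respect to $m_\theta$. The first of these two models does not depend on $\theta_j$, and $\hat\theta_t$ is a function of row $n$. Averaging over $\theta_j=\pm1$ therefore gives

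$$\mathbb E\big[\mathcal E_t\,\mathbb I\{\hat\theta_t\neq\theta_j\}\,\big|\,\mathcal G_l\big]=\tfrac12.$$

Average over $t$, bound each indicator by $\mathbb I_{E_k}$, and use (5.9). This yields

$$\mathbb P(E_k|\mathcal G_l)\ge\tfrac12-o(1).\tag{5.10}$$

For $\kappa=d+1$, (5.10) and dominated convergence show that $\mathbb P(\|\hat m_n-m_\theta\|>Br_n\,|\,\theta)$ cannot tend to zero for every $\theta$. This completes (iii).

For $\kappa=d+2$, Fatou's lemma gives $\mathbb P(E_k\text{ infinitely often}\,|\,\mathcal G_l)\ge1/2$ for every $l$. By Lévy's zero–one law, $E_k$ occurs infinitely often with probability one. By Fubini's theorem, (ii) holds with $m=m_\theta$ for almost every $\theta$. ∎

## 6 ANNEX A (PROOF OF PROPOSITION 2.1)

(i) Changing one parameter at a time gives

$$|\mathbf X_i[\mathbf u]-\mathbf X_i[\mathbf u']|\le C\sum_{l\ge0}\Lambda_{i,l}(1+|\epsilon_{i-l}|)\,|u_{i-l}-u'_{i-l}|.\tag{6.1}$$

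Raise this to the power $\rho$ and use (2.1).

(ii) On the event considered, the last $d$ innovations are bounded by a constant. The difference at date $i$ is then at most $C(\delta+|\mathbf X_{i-d}[\mathbf u]-\mathbf X_{i-d}[\mathbf u']|)$. Given $\mathcal F_{i-d}$, the event has probability at most $Cr^d$. Now apply (i) at date $i-d$.

(iii) We use a Doeblin–Fortet inequality, as in the perturbation theory of Keller and Liverani (1999). See Truquet (2017) for related results on time-varying chains.

The density $p(y,x)$ of the $d$-step transition from $y$ to $x$ is a product of $d$ rescaled innovation densities, and it is bounded. For $x$ in a compact set, it is bounded below and Lipschitz in $y$, $x$ and the $d$ time parameters, uniformly over $y\in\mathbb R^d$. The density of $\mathbf X_i[\mathbf u]$ is $\mathbb E\,p(\mathbf X_{i-d}[\mathbf u],x)$. It thus suffices to prove that

$$|\mathbb Eg(\mathbf X_i[\mathbf u])-\mathbb Eg(\mathbf X_i[\mathbf u'])|\le C\delta\,(\operatorname{Lip}g+\operatorname{osc}g)\tag{6.2}$$

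for bounded Lipschitz $g$.

Let $\Pi$ be any $d$-step transition operator. The lower bound on $p$ gives $\operatorname{osc}\Pi g\le(1-c)\operatorname{osc}g$. Subtract a constant so that $\|g\|_\infty\le\operatorname{osc}g$. Let $\chi$ be a 1-Lipschitz cutoff, equal to 1 on $\{|x|\le R\}$ and to 0 outside $\{|x|\le R+1\}$. The regularity of $p$ gives $\operatorname{Lip}\Pi(\chi g)\le C_R\operatorname{osc}g$.

If $R$ is large and the $d$ innovations are all below $cR$ in absolute value, every starting point is sent into $\{|x|\le R\}$. Hence

$$\operatorname{Lip}\Pi((1-\chi)g)\le(\operatorname{Lip}g+\operatorname{osc}g)\ \mathbb E\Big[\Lambda_{0,d}\,;\ \max_{-d<k\le0}|\epsilon_k|\ge cR\Big].$$

For large $R$ we obtain $\operatorname{Lip}\Pi g\le\frac12\operatorname{Lip}g+C\operatorname{osc}g$. By iteration, any product of $l$ one-step operators sends $g$ to a function whose oscillation and Lipschitz constant are at most $Ce^{-cl}(\operatorname{Lip}g+\operatorname{osc}g)$.

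The one-step operators satisfy $\|P_ug-P_{u'}g\|_\infty\le C|u-u'|\operatorname{Lip}g$. Telescoping now bounds the left side of (6.2) by

$$C(\operatorname{Lip}g+\operatorname{osc}g)\sum_{l\ge0}e^{-cl}(1+l)\delta.$$

This proves (6.2). ∎

## 7 ANNEX B (PROOF OF PROPOSITION 2.3)

At a fixed date $u$, write $\mathbf X_i=\mathbf X_i(u)$, $J_i=D_xF_{u,\epsilon_i}(\mathbf X_{i-1})$ and $G_i=\partial_uF_{u,\epsilon_i}(\mathbf X_{i-1})$. The derivative process is

$$\dot{\mathbf X}_i=\sum_{l\ge0}J_i\cdots J_{i-l+1}G_{i-l},\qquad\text{so that}\qquad\dot{\mathbf X}_i=G_i+J_i\dot{\mathbf X}_{i-1}.\tag{7.1}$$

The series converges by (2.1).

**Proof of (i).** The $u$-derivatives of the two functions in (2.2) vanish exactly when (2.3) holds with $b=\sigma'/\sigma$ and $a=\mu'-b\mu$. So all dates of a modulated model are rigid.

Conversely, view (2.3) as a family of linear equations in $(a,b)$. If $(a,b)$ solves the homogeneous equations at some $u\in[0,1]$, then $V_i=a\mathbf 1+b\mathbf X_i$ satisfies $V_i=J_iV_{i-1}$. Hence $|V_0|\le\Lambda_{0,l}|V_{-l}|\to0$ in probability, which forces $a=b=0$.

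Near each $u\in[0,1]$, two of the equations therefore have a non-zero determinant. If all dates in $(0,1)$ are rigid, Cramer's rule shows that $a$ and $b$ extend to $\mathcal C^1$ functions on $[0,1]$. Solving $\sigma'=b\sigma$, $\sigma(0)=1$ and $\mu'=a+b\mu$ gives (2.2). ∎

For (ii) we need a lemma. Its first step adapts the maximal-atom argument used for perpetuities; see Alsmeyer and Buckmann (2017) for a Markov-modulated setting.

**Lemma 7.1.** *Under the assumptions of Proposition 2.3(ii), the law $\pi_x$ of $\dot{\mathbf X}_0$ given $\mathbf X_0=x$, at the date $u_0$, has no atom for almost every $x$.*

*Proof.* We have $\det J_0=\pm(\partial_dm+\epsilon_0\partial_dU)(u_0,\mathbf X_{-1})\neq0$ a.s. So the affine map $\Theta(v)=G_0+J_0v$ is invertible. It is determined by $(\mathbf X_0,\mathbf X_{-1})$. Given this pair, $\dot{\mathbf X}_{-1}$ has law $\pi_{\mathbf X_{-1}}$, since $\epsilon_0$ is independent of the past. Therefore

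$$\pi_{\mathbf X_0}=\mathbb E\big[\pi_{\mathbf X_{-1}}\circ\Theta^{-1}\,\big|\,\mathbf X_0\big].\tag{7.2}$$

Let $w(x)$ be the largest mass of an atom of $\pi_x$. By (7.2), $w(\mathbf X_0)\le\mathbb E[w(\mathbf X_{-1})|\mathbf X_0]$. The two sides have the same mean, so they are equal. As $w(\mathbf X_0)$ and $w(\mathbf X_{-1})$ have the same second moment, they coincide a.s. By ergodicity, $w$ is almost everywhere constant.

Suppose that $w>0$, and let $\mathcal A_x$ be the finite set of atoms of $\pi_x$ with mass $w$. By (7.2), $\mathcal A_{\mathbf X_0}\subset\Theta\mathcal A_{\mathbf X_{-1}}$ a.s. The two cardinalities have the same law, so the sets are equal. The barycentre $v(x)$ of $\mathcal A_x$ thus satisfies

$$v(\mathbf X_0)=G_0+J_0v(\mathbf X_{-1})\quad\text{a.s.}\tag{7.3}$$

The last $d-1$ coordinates of (7.3) give $v_1(\mathbf X_0)=v_2(\mathbf X_1)=\dots=v_d(\mathbf X_{d-1})$. The vectors $\mathbf X_0$ and $\mathbf X_{d-1}$ share only the coordinate $X_0$, and $(X_{1-d},\dots,X_{d-1})$ has a positive density. Hence $v_j(x)=\phi(x_j)$ almost everywhere, for a single function $\phi$.

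The first coordinate of (7.3) now reads, for almost every $(x,e)$,

$$\phi(m+Ue)=\partial_um+e\,\partial_uU+\sum_j(\partial_jm+e\,\partial_jU)\,\phi(x_j),$$

with all coefficients evaluated at $(u_0,x)$. The right side is affine in $e$, so $\phi(y)=a+by$ almost everywhere. Comparing the coefficients of $1$ and $e$ gives (2.3) for almost every $x$, and then for every $x$ by continuity. This contradicts the non-rigidity of $u_0$. ∎

**Proof of (ii).** Put $\delta=i/n'-i/n$. At lag $l$, the parameter sequences of the two rows differ by $\delta(1-l/i)_+$. Interpolate linearly between them and differentiate. The difference of the rows, divided by $\delta$, is then an average of series of the form (7.1), with additional factors $(1-l/i)_+$.

Shift the date $i$ to 0. The terms of these series are dominated by the summable sequence $C\Lambda_{0,l}(1+|\epsilon_{-l}|)$. They converge to the terms of (7.1), by (6.1) and because each parameter tends to $u_0$. The same argument applies $d$ steps earlier, so

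$$\Big(\mathbf X_{i-d,n},\ \frac{\mathbf X_{i-d,n'}-\mathbf X_{i-d,n}}\delta\Big)\longrightarrow(\mathbf X_{-d},\dot{\mathbf X}_{-d})\quad\text{in law.}\tag{7.4}$$

Given $\mathcal F_{i-d}$, the value $y$ of $\mathbf X_{i,n}$ determines the last $d$ innovations. Let $\Psi(y)$ be the resulting value of $(\mathbf X_{i,n'}-\mathbf X_{i,n})/\delta$, which is $\mathcal F_{i-d}$-measurable. In the same way, let $\Psi_0(y)$ be the value of $\dot{\mathbf X}_0$ when the last $d$ innovations lead to $\mathbf X_0=y$. The last $d$ steps are $\mathcal C^1$, so (7.4) gives $\Psi(y)\to\Psi_0(x_0)$ in law along our sequences whenever $y\to x_0$.

Under the positive weight $p(\mathbf X_{-d},x_0)/f(u_0,x_0)$, the law of $\Psi_0(x_0)$ is a version of $\pi_{x_0}$. By Lemma 7.1, $\Psi_0(x_0)$ therefore has no atom for almost every $x_0$.

Finally, since $p$ is bounded, the probability in (2.4) is at most

$$C\int_{|y-x|\le r}\ \sup_{v\in\mathbb R^d}\mathbb P\big(|\Psi(y)-v|\le r/|\delta|\big)\,dy.$$

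When laws converge weakly to a law without atoms, their largest mass on balls of vanishing radius tends to zero. As $r/|\delta|\to0$, the integrand tends to zero uniformly in $y$, which proves (2.4). ∎
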